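# Sharp Quantile Bounds for Martingale Reductions of Log-Concave Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mean-based dimension reduction replaces a predictor $\mathbf X\in\mathbb R^p$ by a vector $\mathbf Z$ with $\mathbb E(\mathbf X\mid\mathbf Z)=\mathbf Z$. Jensen's inequality then controls means of convex functions, but it fails for quantiles. In this article, we prove that if $\mathbf X$ is log-concave, then $P(\mathbf Z\notin K)\le e\,P(\mathbf X\notin K)$ for every such $\mathbf Z$, every convex set $K$ and every $p$. The constant $e$ is best possible. The inequality follows from a representation theorem: under a log-concave law, every closed convex set of probability in $(0,1)$ is a sublevel set of a convex function whose tail lies below an exponential tail and touches it at that level. We also find the sharp constants for $\kappa$-concave laws with $\kappa>-1$. As an application, we obtain a finite-sample test of the structural dimension when the irrelevant predictors are conditionally dominated in convex order by a known normal law.

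**Key words and phrases:** Convex order, Dimension reduction, Grünbaum's inequality, Log-concavity, Martingale difference, Quantile.

## 1. Introduction

Sufficient dimension reduction (Li 1991, Cook 1998) summarizes a predictor $\mathbf X\in\mathbb R^p$ while keeping what it says about a response $Y$. Its basic tools are conditional means, yet the target is often a quantile; see Luo et al. (2014), Kong & Xia (2014) and Christou (2020). Lee & Hilafu (2022) joined the two by applying the martingale difference divergence (Shao & Zhang 2014) and its matrix version (Lee & Shao 2018) to the indicator $\mathbf 1(Y\le y_\tau)$, where $y_\tau$ is the $\tau$-th quantile of $Y$. Their inverse regression method needs only the linearity condition, which makes the discarded part of $\mathbf X$ a martingale difference. Their quantile method assumes full independence. They ask about large $p$ and vector responses.

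This contrast raises a basic question: what does the martingale difference property alone imply about quantiles, uniformly in $p$? We call $\mathbf Z$ a *martingale reduction* of $\mathbf X$ if
$$\mathbb E(\mathbf X-\mathbf Z\mid \mathbf Z)=\mathbf 0. \tag{1.1}$$
Examples are a projection under the linearity condition, the inverse regression curve $\mathbb E(\mathbf X\mid Y)$, and the conditional mean of $\mathbf X$ given any nonlinear feature. Another is the two-slice mean $\mathbb E\{\mathbf X\mid\mathbf 1(Y\le y_\tau)\}$, which underlies the quantile martingale difference divergence matrix (QMDDM) of Lee & Hilafu (2022).

For log-concave $\mathbf X$, two special cases are classical. When $\mathbf Z$ is constant, Grünbaum's inequality says that a convex set which misses the mean also misses probability at least $1/e$ (Grünbaum 1960, Caplin & Nalebuff 1991). When $p=1$, an argument going back to Kemperman gives $P(Z\ge t)\le eP(X\ge t)$; see Shorack & Wellner (1986, Chapter 25), Pinelis (1998) and Bentkus (2004).

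For vectors, general comparisons of tails usually enlarge the set (Kwapień & Woyczyński 1992). For instance, Hua et al. (2026) show that a martingale reduction of a standard normal $\mathbf X$ is a sum of three standard normal vectors, which gives $P(\mathbf Z\notin 3K)\le3P(\mathbf X\notin K)$. In high dimension, such a dilation can take a set of probability near zero to one of probability near one.

In this paper, we show that no enlargement is needed. For log-concave $\mathbf X$, every martingale reduction $\mathbf Z$ and every convex $K$,
$$P(\mathbf Z\notin K)\le e\,P(\mathbf X\notin K). \tag{1.2}$$
Consequently $Q_{1-e\alpha}\{g(\mathbf Z)\}\le Q_{1-\alpha}\{g(\mathbf X)\}$ for every quasi-convex $g$ and $0<\alpha<1/e$. This is a Jensen inequality for quantiles, and it contains both classical cases. To our knowledge it is new even for normal $\mathbf X$. It comes from a stronger theorem, which compares an arbitrary convex set with a half-line under the exponential law.

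Section 2 recalls the convex order and concave distributions. Section 3 states the representation theorem and the inequalities. Section 4 applies them to dimension reduction, Section 5 shows their sharpness, and Section 6 concludes. The proofs are in the supplementary material that follows.

We use the following notation. Sets and functions are Borel, and $Q_\tau$ denotes the lower $\tau$-th quantile. A function is quasi-convex if its sublevel sets are convex. A polyhedron is a finite intersection of closed half-spaces, possibly $\mathbb R^p$. We write $t_+=\max(t,0)$ and $t_-=(-t)_+$.

## 2. Review of Convex Order and Concave Distributions

For integrable random vectors, write $\mathbf Z\preceq\mathbf X$ if $\mathbb Eh(\mathbf Z)\le\mathbb Eh(\mathbf X)$ for all convex $h$. By Strassen (1965), this holds if and only if the two laws can be coupled so that (1.1) holds.

For $\kappa\in\mathbb R$, the vector $\mathbf X$ is *$\kappa$-concave* if
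$$P\{\mathbf X\in\lambda A+(1-\lambda)A'\}\ge\{\lambda P(\mathbf X\in A)^\kappa+(1-\lambda)P(\mathbf X\in A')^\kappa\}^{1/\kappa} \tag{2.3}$$
for all $\lambda\in(0,1)$ and all sets $A,A'$ of positive probability. For $\kappa=0$ the right side is the geometric mean, and $\mathbf X$ is log-concave. A uniform law on a convex body has $\kappa=1/p$. A multivariate $t$ law with $\nu$ degrees of freedom has $\kappa=-1/\nu$. A positive function is $r$-concave if its values satisfy the analogue of (2.3) with exponent $r$.

**Condition 1.** The vector $\mathbf X$ is $\kappa$-concave and is not concentrated on a hyperplane. The interior of its support is denoted by $\Omega$.

We need two facts from Borell (1975) and Brascamp & Lieb (1976), valid under Condition 1.

(F1) The set $\Omega$ is convex, and $\mathbf X$ has a density $\varphi$ that is positive and continuous on $\Omega$ and zero elsewhere.

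(F2) For a convex set $C$ and a unit vector $a$, the section integral $r\mapsto\int_{C\cap\{a^\top x=r\}}\varphi$ is $\kappa/(1-\kappa)$-concave on the interval where it is positive. It is finite and continuous in the interior of that interval.

Finally, define
$$G_\kappa(t)=(1-\kappa t)_+^{1/\kappa}\quad(t\in\mathbb R),\qquad c_\kappa=(1+\kappa)^{1/\kappa}\quad(\kappa>-1),$$
with $G_0(t)=e^{-t}$, $c_0=e$, and $0^{1/\kappa}=\infty$ for $\kappa<0$. On $[0,\infty)$, $G_\kappa$ is a generalized Pareto survival function.

## 3. Quantile Bounds

### 3.1 Convex Representation of a Quantile Event

If $g$ is quasi-convex, the event that $g(\mathbf X)$ lies below a given quantile is the event that $\mathbf X$ lies in a convex set. Many functions describe the same set. Our main result selects one that is convex and has a controlled tail.

**Theorem 1.** *Assume Condition 1. Let $K$ be closed and convex with $\alpha=P(\mathbf X\notin K)\in(0,1)$. Then there is a convex function $F:\Omega\to\mathbb R$ such that $K\cap\Omega=\{F\le0\}$ and*
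$$P\{F(\mathbf X)>t\}\le\alpha\,G_\kappa(t)\qquad\text{for all }t\in\mathbb R. \tag{3.4}$$

Equality holds in (3.4) at $t=0$. Positive values of $t$ bound the upper tail. Negative values bound the probability just inside $K$: for log-concave $\mathbf X$ and $t>0$,
$$P\{-t<F(\mathbf X)\le0\}\le\alpha(e^t-1).$$
In testing language, $\min(1,\alpha e^{-F})$ is then a valid p-value that is log-concave in the data and has acceptance region $K$ at level $\alpha$.

**Remark 1.** The proof assigns a convex cell to each facet of a polyhedron. It then rescales the facets until all cells have the same hazard rate at the boundary. Comparing the area of a facet with the mass beyond it is an idea of Nazarov (2003). The variational choice of scales is modeled on Aurenhammer et al. (1998) and on the logarithmic transport cost of Oliker (2007).

The representation characterizes log-concavity, once it is required to survive truncation and exponential tilting.

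**Proposition 1.** *Let $\varphi$ be positive and continuous on an open convex set $\Omega$. Consider the densities proportional to $\varphi(x)e^{a^\top x}\mathbf 1(x\in C)$, where $a\in\mathbb R^p$ and $C$ is a nonempty bounded open convex set with closure in $\Omega$. If each of them satisfies the conclusion of Theorem 1 with $\kappa=0$ for all half-spaces $K$ of probability in $(0,1)$, then $\varphi$ is log-concave.*

A quasi-convex function need not be a monotone transform of a convex one (de Finetti 1949). Still, at a small loss in the exponent, one convex function serves all quantile levels.

**Corollary 1.** *Assume Condition 1 with $\kappa=0$. Let $g$ be continuous and quasi-convex, let $g(\mathbf X)$ have a continuous distribution function, and put $R(x)=-\log P\{g(\mathbf X)>g(x)\}$, so that $R(\mathbf X)$ is standard exponential. For each $\theta\in(0,1)$ there is a convex $\widetilde F:\Omega\to(-\infty,\infty]$ with $\widetilde F\ge R$ and*
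$$P\{\widetilde F(\mathbf X)>t\}\le\frac{e}{1-\theta}\,e^{-\theta t}\qquad\text{for all }t.$$

### 3.2 Quantiles after a Reduction

**Theorem 2.** *Let $\mathbf X$ be $\kappa$-concave with $\kappa>-1$. Let $\mathbf Z_1,\dots,\mathbf Z_n$ be a martingale with $\mathbf Z_n\preceq\mathbf X$. Then, for every convex set $K$,*
$$P(\mathbf Z_k\notin K\text{ for some }k\le n)\le c_\kappa\,P(\mathbf X\notin K). \tag{3.5}$$
*In particular, if $\mathbf Z\preceq\mathbf X$, $g$ is quasi-convex and $0<\alpha<1/c_\kappa$, then*
$$Q_{1-c_\kappa\alpha}\{g(\mathbf Z)\}\le Q_{1-\alpha}\{g(\mathbf X)\}.$$
*If also $g\ge0$, then $\mathbb Eg(\mathbf Z)\le c_\kappa\mathbb Eg(\mathbf X)$. For each $\kappa\in(-1,1]$, the constant in (3.5) is best possible.*

The constant is $e$ for log-concave predictors and $\{\nu/(\nu-1)\}^\nu$ for multivariate $t$ predictors with $\nu>1$. A whole nested sequence of reductions costs no more than a single one.

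**Remark 2.** Suppose $\mathbf X$ is log-concave and $\mathbf Z=\mathbb E(\mathbf X\mid\mathbf B^\top\mathbf X)$ for a matrix $\mathbf B$. The conditional laws are then log-concave, and (1.2) follows by applying Grünbaum's inequality to them. This argument is unavailable for inverse regression and nonlinear reductions, whose conditional laws may have any shape. Applying the scalar theory to $g(\mathbf X)$ does not work either; see Example 3.

**Remark 3.** Theorem 2 turns any convex-order comparison with a log-concave vector into a tail comparison. For example, let $\boldsymbol\eta_1,\dots,\boldsymbol\eta_n$ be independent, centered and log-concave. Suppose $\mathbf Z_0=\mathbf 0$ and, conditionally on the past, $\mathbf Z_k-\mathbf Z_{k-1}\preceq\boldsymbol\eta_k$. Replacing the increments one at a time, starting from the last, gives $\mathbf Z_n\preceq\sum_k\boldsymbol\eta_k$. This sum is log-concave, so
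$$P(\mathbf Z_k\notin K\text{ for some }k\le n)\le e\,P\Big(\sum_k\boldsymbol\eta_k\notin K\Big).$$

### 3.3 Averages under Arbitrary Dependence

Estimates computed from repeated sample splits share a marginal law, but their joint law is usually unknown. The next result bounds the effect of averaging them.

**Theorem 3.** *Let $\mathbf X_1,\dots,\mathbf X_m$ have the same log-concave law and any joint distribution. Let $w_1,\dots,w_m>0$ sum to one, and put $H(w)=-\sum_jw_j\log w_j$. For every convex $K$,*
$$P\Big(\sum_jw_j\mathbf X_j\notin K\Big)\le e^{\min\{1,H(w)\}}\,P(\mathbf X_1\notin K).$$
*For $m=2$, the constant is best possible for every $w$.*

For exponential variables and half-lines, this is the known rule for merging p-values by a geometric mean (Vovk & Wang 2020). Theorem 3 shows that the same constants protect every convex confidence region, in every dimension.

### 3.4 General Predictors

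Let $\mathbf X$ have any density and a finite mean. For a polyhedron $C$ of positive probability, let $\mathbf X_C$ have the law of $\mathbf X$ given $\mathbf X\in C$.

**Definition 1.** The hereditary Grünbaum constant $\Gamma(\mathbf X)$ is the supremum of $1/P(\mathbf X_C\in A)$ over all such $C$ and all open half-spaces $A$ containing $\mathbb E\mathbf X_C$.

**Theorem 4.** *If $\Gamma(\mathbf X)$ is finite, it is the smallest $c$ for which $P(\mathbf Z\notin K)\le cP(\mathbf X_C\notin K)$ for all such $C$, all $\mathbf Z\preceq\mathbf X_C$ and all closed convex $K$. If it is infinite, no such $c$ exists.*

Thus, over the truncations of any such law, constant reductions and half-spaces are already the worst case. The proof uses the scaled convex surrogate for joint chance constraints studied by Chen et al. (2010).

## 4. Dimension Reduction

### 4.1 Conditional Quantiles

Let $Y=g(\mathbf X,\varepsilon)$ be a scalar or vector response. Let $\mathcal R$ be a $\sigma$-field that contains the indices $\mathbf B^\top\mathbf X$ and any further features, and suppose $\varepsilon$ is independent of $(\mathbf X,\mathcal R)$. The reduced model is $\widetilde Y=g\{\mathbb E(\mathbf X\mid\mathcal R),\varepsilon\}$.

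**Corollary 2.** *Let $\mathbf X$ be log-concave. If $\{x:g(x,\varepsilon)\in A\}$ is convex for every $\varepsilon$, then almost surely*
$$P(\widetilde Y\notin A\mid\mathbf B^\top\mathbf X)\le e\,P(Y\notin A\mid\mathbf B^\top\mathbf X).$$
*In particular, if $Y$ is scalar and each $g(\cdot,\varepsilon)$ is quasi-convex, then $Q_{1-e\alpha}(\widetilde Y\mid\mathbf B^\top\mathbf X)\le Q_{1-\alpha}(Y\mid\mathbf B^\top\mathbf X)$ for $0<\alpha<1/e$.*

### 4.2 Dimension Selection

Now let the response be arbitrary, with no convexity assumed. Suppose that the central subspace exists and has a $p\times d$ basis $\mathbf B$, so that $Y$ is independent of $\mathbf X$ given $\mathbf B^\top\mathbf X$. Let $\mathbf B_0$ be an orthonormal basis of its orthogonal complement.

**Condition 2.** For a known $\sigma$, the conditional law of $\mathbf B_0^\top\mathbf X$ given $\mathbf B^\top\mathbf X$ is almost surely dominated in convex order by $N(\mathbf 0,\sigma^2I_{p-d})$.

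Condition 2 requires neither independence nor constant conditional variance. It implies $\mathbb E(\mathbf B_0^\top\mathbf X\mid\mathbf B^\top\mathbf X)=\mathbf 0$, which is the linearity condition for standardized predictors. By Hargé (2004), the two are equivalent when $\mathbf X$ has a log-concave density with respect to $N(\mathbf 0,\sigma^2I_p)$.

Given an iid sample, let $\mathbb X$ be the $n\times p$ design matrix. Let $D_1,\dots,D_m$ be positive semidefinite $n\times n$ matrices that depend only on the responses. For example, the sample QMDDM at level $\tau$ equals $2n^{-2}\mathbb X^\top r_\tau r_\tau^\top\mathbb X$, where $r_\tau$ is the centered vector of quantile indicators. Each $D_j$ may therefore average $2n^{-2}r_\tau r_\tau^\top$ over a window of levels.

For $k<p$, let $T_j$ be the sum of the $p-k$ smallest eigenvalues of $\mathbb X^\top D_j\mathbb X$. Let $\mathbb G$ be an $n\times(p-k)$ standard normal matrix independent of the data. Choose thresholds $t_j$, depending only on the responses, such that
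$$P\{\sigma^2\,\mathrm{tr}(\mathbb G^\top D_j\mathbb G)>t_j\text{ for some }j\mid Y_1,\dots,Y_n\}\le\alpha/e. \tag{4.6}$$

**Corollary 3.** *Under Condition 2, if $d\le k$, then $P(T_j>t_j\text{ for some }j)\le\alpha$ for all $n$, $p$ and $m$.*

The guarantee accounts for the estimation of the directions. The factor $e$ does not grow with the number of windows.

## 5. Examples

**Example 1.** The two-slice mean is extremal. Let $X$ have survival function $G_\kappa$ on $[0,\infty)$, where $-1<\kappa\le1$. This law is $\kappa$-concave. Put $Y=X$ and $Z=\mathbb E\{X\mid\mathbf 1(Y\le y_\tau)\}$. Let $b=\mathbb E(X\mid X>y_\tau)$ and $K=(-\infty,b)$.

Given $X>y_\tau$, the excess $X-y_\tau$ has the law of $(1-\kappa y_\tau)X$. Also $\mathbb EX=1/(1+\kappa)$. Hence, for every $\tau\in(0,1)$,
$$P(Z\notin K)=1-\tau,\qquad P(X\notin K)=(1-\tau)\,G_\kappa\{1/(1+\kappa)\}=(1-\tau)/c_\kappa .$$

For standard normal $X$, the same construction has $b=y_\tau+1/y_\tau+O(y_\tau^{-3})$. By Mills' ratio, the quotient of the two probabilities tends to $e$ as $\tau\to1$. So $e$ cannot be lowered even for normal predictors.

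**Example 2.** This example uses the antithetic coupling of Rüschendorf (1982). Let $m=2$ and $\beta=e^{H(w)}\alpha\le1$. Take $U_1$ uniform on $(0,1)$. Set $U_2=\beta-U_1$ if $U_1<\beta$, and $U_2=U_1$ otherwise. Both $X_j=-\log U_j$ are standard exponential. On $\{U_1<\beta\}$,
$$U_1^{w_1}U_2^{w_2}\le\beta\,w_1^{w_1}w_2^{w_2}=\alpha .$$
Thus $K=(-\infty,-\log\alpha)$ gives equality in Theorem 3.

**Example 3.** The scalar method can fail completely. Let $\mathbf X=(X_0,\mathbf X')$ be standard normal in $\mathbb R^{1+p}$, and consider the norm
$$g(x)=\max\big\{|x_0|/a,\ \|x'\|/(p^{1/2}+p^{1/4})\big\}.$$
Let $K=\{g\le1\}$. As $p\to\infty$, $P(\mathbf X\notin K)\to P(|X_0|>a)$, which is arbitrarily small for large $a$. However, $\mathbb Eg(\mathbf X)\to\mathbb E\max(|X_0|/a,1)>1$.

By Jensen's inequality, for large $p$, every convex $\psi$ with $\psi\ge1$ on $(1,\infty)$ has $\mathbb E\psi\{g(\mathbf X)\}\ge1$. Convex functions of $g$ therefore give only the trivial bound.

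**Example 4.** Some assumption on the law is necessary. If $X$ is Bernoulli with mean $\alpha$, $Z=\alpha$ and $K=(-\infty,\alpha/2]$, then $P(Z\notin K)/P(X\notin K)=1/\alpha$.

## 6. Conclusion

For log-concave predictors, the martingale difference property controls the upper quantiles of every quasi-convex function. The sharp cost is a factor $e$ in the tail probability, whatever the dimension.

The bounds are one-sided, as Jensen's inequality is. They do not identify the central quantile subspace or establish the consistency of the wild bootstrap of Lee & Hilafu (2022), and the test in Section 4.2 needs a known $\sigma$. It would be useful to estimate $\sigma$ from the data. It also remains open to find the best bound for normal predictors at a fixed value of $P(\mathbf X\notin K)$.

## Supplementary Material: Proofs

### S1. Proof of Theorem 1

**Step 1: facets and cells.** First let $K=\{\ell_i\le0,\ i\le m\}$ be a polyhedron, where $\ell_i(x)=a_i^\top x-b_i$ and $\|a_i\|=1$. Delete constraints one at a time, as long as $K\cap\Omega$ is unchanged. At least one remains, because $\alpha>0$.

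Since $\alpha<1$, some point of $\Omega$ has all $\ell_j<0$. For each remaining $i$, some other point of $\Omega$ has $\ell_i>0$ and $\ell_j\le0$ for $j\ne i$. On the open segment joining the two points, $\ell_i$ changes sign while all other $\ell_j$ are negative. By (F1),
$$\sigma_i=\int_{K\cap\{\ell_i=0\}}\varphi>0,\qquad \beta_i=P\{\ell_i(\mathbf X)>0,\ \ell_j(\mathbf X)\le0\text{ for all }j\ne i\}>0 .$$
Here the integral is over the hyperplane, with counting measure if $p=1$.

For $u\in\mathbb R^m$, define
$$F_u=\max_ie^{-u_i}\ell_i,\qquad C_i(u)=\{x:e^{-u_i}\ell_i(x)=F_u(x)\}.$$
The function $F_u$ is convex, and $\{F_u\le0\}=K$. The cells $C_i(u)$ are convex and cover $\mathbb R^p$. They overlap only in null sets, because no two $\ell_i$ are positive multiples of each other. Put
$$S_i(t)=P\{\mathbf X\in C_i(u),\ e^{-u_i}\ell_i(\mathbf X)>t\}=\int_{te^{u_i}}^\infty\rho_i(r)\,dr,\qquad \rho_i(r)=\int_{C_i(u)\cap\{\ell_i=r\}}\varphi .$$

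The point on the segment above where $\ell_i=0$ is interior to $C_i(u)\cap\Omega$. Hence $\rho_i$ is positive near zero, and by (F2) it is finite and continuous there. Moreover, for every $u$,
$$C_i(u)\cap\{\ell_i=0\}=K\cap\{\ell_i=0\}.$$
Therefore $\sigma_i=\rho_i(0)<\infty$, and
$$S_i(0)=P\{\mathbf X\in C_i(u)\setminus K\},\qquad S_i'(0)=-\sigma_ie^{u_i}. \tag{S.1}$$

**Step 2: equal hazard rates.** For $x\notin K$, let $\Psi(x,u)=\log\{F_u(x)/F_0(x)\}$, and define
$$J(u)=\mathbb E\{\Psi(\mathbf X,u)\mathbf 1(\mathbf X\notin K)\}+\sum_i\sigma_ie^{u_i}.$$
The function $\Psi$ vanishes at $u=0$ and is 1-Lipschitz in $u$ for the maximum norm. For fixed $u$ and almost every $x$, it is differentiable in $u$, with $\partial\Psi/\partial u_i=-\mathbf 1\{x\in C_i(u)\}$. By dominated convergence,
$$\partial J/\partial u_i=-P\{\mathbf X\in C_i(u)\setminus K\}+\sigma_ie^{u_i}.$$

We have $\Psi\ge-\max_ju_j$ everywhere, and $\Psi=-u_i$ where only constraint $i$ is violated. Consequently
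$$J(u)\ge\sum_i\beta_i(u_i)_--\max_j(u_j)_++\sum_i\sigma_ie^{u_i}.$$
The right side tends to infinity as $\|u\|\to\infty$, so $J$ has a minimizer. Fix $u$ to be one. The partial derivatives vanish there, and (S.1) gives
$$S_i'(0)=-S_i(0)<0\qquad\text{for every }i. \tag{S.2}$$

**Step 3: tangent lines.** The sets $A_t=C_i(u)\cap\{e^{-u_i}\ell_i>t\}$ satisfy
$$\lambda A_t+(1-\lambda)A_{t'}\subset A_{\lambda t+(1-\lambda)t'}.$$
By (2.3), $S_i$ is $\kappa$-concave on the interval where it is positive. That is, $S_i^\kappa/\kappa$ is concave there, or $\log S_i$ is if $\kappa=0$. A concave function lies below its tangent at zero. By (S.2), this says that $S_i(t)\le S_i(0)G_\kappa(t)$ for all $t$. Summing over the cells,
$$P\{F_u(\mathbf X)>t\}=\sum_iS_i(t)\le\alpha\,G_\kappa(t).$$
This proves the theorem for polyhedra.

**Step 4: general sets.** Write $K$ as a decreasing intersection of polyhedra $K_n$. Fix $x_0\in\Omega\setminus K$, and discard finitely many terms so that $x_0\notin K_n$ for all $n$. Then $0<P(\mathbf X\notin K_n)\le\alpha$. Steps 1–3 give convex functions $F^{(n)}$ on $\mathbb R^p$ that satisfy (3.4) and
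$$\{F^{(n)}\le0\}\cap\Omega=K_n\cap\Omega .$$

Let $x\in\Omega$. By (F1), all closed half-spaces containing $x$ have probability at least some $\delta(x)>0$. If $F^{(n)}(x)>t$, then $F^{(n)}>t$ on such a half-space, so $\delta(x)\le\alpha G_\kappa(t)$. Since $G_\kappa(t)\to0$ as $t\to\infty$, the sequence $F^{(n)}(x)$ is bounded above.

It is also bounded below. Indeed $F^{(n)}(x_0)>0$, and $x_0$ is a proper convex combination of $x$ and a point of $\Omega$, at which the sequence is bounded above.

A pointwise bounded sequence of convex functions on an open convex set has a subsequence that converges to a finite convex function (Rockafellar 1970, Theorem 10.9). Call the limit $F$. Fatou's lemma gives (3.4). Also $F\le0$ on $K\cap\Omega$ and $F\ge0$ on $\Omega\setminus K$.

Letting $t\uparrow0$ in (3.4) gives $P\{F(\mathbf X)\ge0\}\le\alpha<1$, so $F$ takes a negative value. By convexity, every point of $\{F\le0\}$ is then a limit of points of $\{F<0\}\subset K$. Since $K$ is closed, $\{F\le0\}=K\cap\Omega$. ∎

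### S2. Proofs of Proposition 1 and Corollary 1

*Proposition 1.* Let $\mathbf X$ have one of the stated densities. Fix a unit vector $v$ and put $S(t)=P(v^\top\mathbf X>t)$. For $b$ with $0<S(b)<1$, let $F$ represent $K=\{v^\top x\le b\}$.

Take $x_0\in C$ with $v^\top x_0=b$. Then $F(x_0)=0$. Because $F\le0$ on $K\cap C$, a subgradient at $x_0$ has the form $cv$ with $c\ge0$. As in Step 4, $F$ takes a negative value, so $c>0$. Hence $F(x)\ge c(v^\top x-b)$, and (3.4) gives
$$S(t)\le S(b)e^{-c(t-b)}\qquad\text{for all }t.$$
Thus $\log S$ lies below a supporting line at each such $b$, and it is concave where $0<S<1$.

Now take $a=-Nv$, and let $C$ be cylinders that shrink to a segment $\{x+rv:0<r<L\}$ with closure in $\Omega$. Log-concavity survives the limit and multiplication by $Ne^{Nt}$. So
$$t\mapsto N\int_t^Le^{-N(r-t)}\varphi(x+rv)\,dr$$
is log-concave on $(0,L)$. As $N\to\infty$, this function tends to $\varphi(x+tv)$. ∎

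*Corollary 1.* For integers $j\ge1$, the set $\{R\le j\}$ is closed and convex, and its complement has probability $e^{-j}$. Let $F_j$ represent it as in Theorem 1, and put
$$\widetilde F=\max\Big\{1,\ \sup_{j\ge1}(j+1+F_j/\theta)\Big\}.$$
This function is convex. If $R(x)>j$, then $\widetilde F(x)\ge j+1$, so $\widetilde F\ge R$. For $t\ge1$,
$$P\{\widetilde F(\mathbf X)>t\}\le\sum_{j\ge1}e^{-j}e^{-\theta(t-j-1)}=\frac{e^{\theta}e^{-\theta t}}{e^{1-\theta}-1}\le\frac{e}{1-\theta}\,e^{-\theta t}.$$
For $t<1$ the last expression exceeds one. ∎

### S3. Proofs of Theorems 2 and 3

*Theorem 2.* Work in the affine hull of the support of $\mathbf X$, and intersect $K$ with it. A point mass is a trivial case, so we may assume Condition 1.

The mean of a law carried by the open convex set $\Omega$ lies in $\Omega$. Strassen's theorem therefore gives $\mathbf Z_n\in\Omega$ almost surely, and the martingale property gives the same for every $\mathbf Z_k$.

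The boundary of a convex set is null, so $\alpha=P(\mathbf X\notin K)=P(\mathbf X\notin\overline K)$. If $\alpha=1$, there is nothing to prove. If $\alpha=0$, then $\Omega\subset\operatorname{int}\overline K\subset K$, and the left side of (3.5) is zero.

Otherwise apply Theorem 1 to $\overline K$. The set $\{F<0\}$ is open and contained in $\overline K$, so it is contained in $K$. Thus $h=(1+F)_+$ is convex and nonnegative on $\Omega$, and $h\ge1$ on $\Omega\setminus K$. By (3.4),
$$\mathbb Eh(\mathbf X)=\int_{-1}^\infty P\{F(\mathbf X)>t\}\,dt\le\alpha\int_{-1}^\infty G_\kappa(t)\,dt=c_\kappa\alpha .$$

By Strassen's theorem and the conditional Jensen inequality, $\mathbb Eh(\mathbf Z_n)\le\mathbb Eh(\mathbf X)$, and $h(\mathbf Z_k)$ is a nonnegative submartingale. Doob's maximal inequality gives (3.5).

Taking $K=\{g\le y\}$ yields $P\{g(\mathbf Z)>y\}\le c_\kappa P\{g(\mathbf X)>y\}$. The quantile bound follows with $y=Q_{1-\alpha}\{g(\mathbf X)\}$, and the bound on means follows by integrating over $y\ge0$. Example 1 proves sharpness. ∎

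*Theorem 3.* By convexity, $\sum_jw_j\mathbf X_j\preceq\mathbf X_1$. Theorem 2 gives the constant $e$.

For the other constant, make the same reductions as above and take the same $F$. Put $t_j=-\log w_j-H(w)$, so that $\sum_jw_jt_j=0$. If $\sum_jw_j\mathbf X_j\notin K$, then
$$\sum_jw_jF(\mathbf X_j)\ge F\Big(\sum_jw_j\mathbf X_j\Big)\ge0 .$$
Hence $F(\mathbf X_j)\ge t_j$ for some $j$. Since $G_0$ is continuous, (3.4) also bounds $P\{F(\mathbf X_j)\ge t_j\}$. The union of these events has probability at most $\alpha\sum_je^{-t_j}=\alpha e^{H(w)}$. Example 2 proves sharpness. ∎

### S4. Proof of Theorem 4

Take $\mathbf Z=\mathbb E\mathbf X_C$ and $K=A^c$, with $A$ as in Definition 1. This shows that any valid constant is at least $\Gamma=\Gamma(\mathbf X)$.

Suppose now that $\Gamma<\infty$. Since $\Gamma(\mathbf X_C)\le\Gamma$, it suffices to treat $C=\mathbb R^p$. By a decreasing approximation, it suffices to treat a polyhedron $K=\{\ell_i\le0,\ i\le m\}$ defined by distinct half-spaces. If $\mathbb E\ell_i(\mathbf X)_+=0$, then $\mathbb E\ell_i(\mathbf Z)_+=0$, and constraint $i$ may be deleted. If no constraint remains, we are done.

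For $s\in(0,\infty)^m$, let $h_s=(1+\max_is_i\ell_i)_+$. This function is convex and is at least one outside $K$. Fix $\eta>0$ and minimize
$$\mathbb Eh_s(\mathbf X)-\eta\sum_i\log s_i .$$
A minimizer exists, because $\mathbb Eh_s(\mathbf X)\ge\max_is_i\mathbb E\ell_i(\mathbf X)_+$. At the minimizer, the polyhedra $C_i=\{h_s=1+s_i\ell_i\}$ overlap only in null sets, and differentiation gives
$$\mathbb E\{s_i\ell_i(\mathbf X)\mathbf 1(\mathbf X\in C_i)\}=\eta>0 .$$
So $C_i$ has positive probability, and $\mathbb E\mathbf X_{C_i}$ lies in the open half-space $\{\ell_i>0\}$. By Definition 1,
$$P(\mathbf X\in C_i)\le\Gamma\,P\{\mathbf X\in C_i,\ \ell_i(\mathbf X)>0\}.$$
It follows that
$$P(\mathbf Z\notin K)\le\mathbb Eh_s(\mathbf Z)\le\mathbb Eh_s(\mathbf X)=\sum_iP(\mathbf X\in C_i)+m\eta\le\Gamma P(\mathbf X\notin K)+m\eta .$$
Let $\eta\to0$. ∎

### S5. Proofs of Corollaries 2 and 3

*Corollary 2.* Put $\mathbf Z=\mathbb E(\mathbf X\mid\mathcal R)$. Then $\mathbb E(\mathbf X\mid\mathbf Z,\mathbf B^\top\mathbf X)=\mathbf Z$. Given $\mathbf B^\top\mathbf X$, the vector $\mathbf X$ is therefore log-concave and $\mathbf Z\preceq\mathbf X$, almost surely. Apply Theorem 2 to $\{x:g(x,\varepsilon)\in A\}$ for each value of $\varepsilon$, and integrate over $\varepsilon$. The exceptional null set does not depend on $A$, so the quantile bound follows with $A=(-\infty,y]$. ∎

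*Corollary 3.* Since $d\le k$, we may choose $p-k$ columns of $\mathbf B_0$. Let $\mathbb V$ be $\mathbb X$ times these columns. By the variational characterization of sums of eigenvalues, $T_j\le\mathrm{tr}(\mathbb V^\top D_j\mathbb V)$ for all $j$.

Condition on $(Y_i,\mathbf B^\top\mathbf X_i)_{i\le n}$. The rows of $\mathbb V$ are then independent. By sufficiency, the law of row $i$ is its law given $\mathbf B^\top\mathbf X_i$ alone, so Condition 2 applies to it. Replacing the rows one at a time gives $\mathbb V\preceq\sigma\mathbb G$.

Under this conditioning, the set
$$K=\{v:\mathrm{tr}(v^\top D_jv)\le t_j\text{ for all }j\}$$
is fixed and convex. Theorem 2 and (4.6) bound the conditional probability of $\mathbb V\notin K$ by $\alpha$. Taking expectations completes the proof. ∎
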